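# Sharp lower bounds for monotone barrier schedules in fixed-penalty majorization-minimization for ill-conditioned linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual majorization-minimization method of Liu, Dai and Huang solves a linear program with one factorization of $AA^T$ while a barrier parameter is driven to zero. We determine how much the choice of barrier parameters can achieve when the penalty parameter is fixed (normalized to 1) and $q$ primal steps are taken per multiplier update. Let $\chi$ bound the norm of the optimal simplex tableau, let $\epsilon$ be small, and suppose $\chi\ge\sqrt q/\epsilon$. We construct $O(\ln^4(1/\epsilon))$ nondegenerate $2\times4$ programs with $AA^T=I$ such that every nonincreasing schedule in $[0,1]$ needs $\Omega(\sqrt q\,\chi\ln(1/\epsilon)\ln\ln(1/\epsilon))$ solves to be within distance $\epsilon$ of all their solutions. Geometric schedules need $\Omega(\sqrt q\,\chi\ln^2(1/\epsilon))$ solves. On the direct sum of these programs, the bounds also hold when the schedule is chosen adaptively. For $q=1$, both bounds are attained on all nondegenerate programs whose solution and initial error are bounded relative to the complementarity margin.

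## 1. Introduction

We study the linear program
$$\min_y\ -b^Ty\quad\text{s.t.}\quad A^Ty\le c,\tag{1.1}$$
together with its standard-form partner
$$\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1.2}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$.

Classical interior-point methods refactor a matrix as the barrier parameter $\mu$ decreases. Splitting methods such as [13] factor $AA^T$ once, and handle the inequalities by projection. The method of Liu, Dai and Huang [8] uses both the barrier and the single factorization. It alternates majorization-minimization (MM) steps on a smooth barrier augmented Lagrangian (SBAL) function with multiplier updates, and reduces $\mu$ after each update.

For nondegenerate programs and a constant penalty parameter, Theorem 5.6 of [8] states a complexity of order $\ln^2(1/\epsilon)$, with a factor determined by the condition number $\kappa_A$ of $AA^T$. One of the two logarithms counts the geometric reductions of $\mu$. The algorithm allows faster reductions, so one may hope that a better schedule removes that logarithm.

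### 1.1. Our contributions

Put $L=\ln(1/\epsilon)$, and let $\chi$ bound $\|B^{-1}A\|$, where $B$ is the optimal basis. We fix the penalty parameter at 1 and take $q$ MM steps per multiplier update. A *schedule* is a sequence $1\ge\mu_0\ge\mu_1\ge\cdots\ge0$. Accuracy is measured by the distance of the last iterate from the solution.

Our main result, Theorem 4.3, holds for small $\epsilon$ and $\chi\ge\sqrt q/\epsilon$. On an explicit family of programs, every schedule needs
$$\Omega(\sqrt q\,\chi L\ln L)$$
solves with $AA^T$, and every geometric schedule needs $\Omega(\sqrt q\,\chi L^2)$. The schedule may be chosen with full knowledge of the family. All the programs have $\kappa_A=1$, so $\kappa_A$ does not control the cost of an accurate solution.

Theorem 5.4 shows that both bounds are sharp for $q=1$, on nondegenerate programs whose solution and initial error are bounded relative to the complementarity margin. In this regime the second logarithm of [8] is necessary for geometric schedules. A superlinear schedule replaces it by $\ln\ln(1/\epsilon)$, and no schedule does better.

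The iterated logarithm arises as follows. On our examples the error is close to the Fourier transform of a probability distribution determined by the schedule. Rescaling the program raises the tail function of that distribution to a power, and the schedule must work for a range of powers at once. Combining these powers, we show that the schedule must pass through $\Omega(\ln L)$ phases, each of length $\Omega(\chi L/\sqrt q)$.

### 1.2. Some related works

Barriers have also been combined with ADMM by Lin, Ma, Ye and Zhang [7], and with the primal-dual hybrid gradient method (PDHG) by Zhou, Cipolla and Vuong [15]. Both papers prove upper bounds for geometric reduction of $\mu$. Deng et al. [3] use faster and adaptive reductions in practice. We know of no earlier work that determines the best dependence on $\epsilon$ over all barrier schedules.

The closest lower bound is that of Applegate, Hinder, Lu and Lubin [1]. For span-respecting primal-dual methods it has the form of a condition number times $L$, and restarts attain it [1, 9]. A bound of the same form holds for matrix-vector algorithms for linear systems [4]. The quantity $\|B^{-1}A\|$ appears in Xiong's analysis of restarted PDHG [14]. For $q=1$ and $\chi=1/\epsilon$, Theorem 3.1 and Proposition 3.1 of [14] show that restarted PDHG, started at the origin, solves each of our $2\times4$ programs in $O(\chi L)$ iterations. Our bounds therefore separate barrier scheduling from restarting.

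Several ideas in the proofs are borrowed. A vanishing regularizer is known to act like Halpern anchoring; see [2]. The harmonic-measure step in Lemma 4.1 follows the proof of Beurling's gap theorem [6, Chapter VII]. The majority polynomial used there is the standard tool for probability amplification. Lemma 5.2 uses the iteration on shrinking complex domains from exponentially accurate averaging and adiabatic theory [10, 11].

### 1.3. Organization and notations

Section 2 states the method and collects some tools. Section 3 constructs the examples, and Section 4 proves the lower bounds. Section 5 shows that they are attained, and Section 6 concludes.

Norms are Euclidean or spectral, $\mathrm i$ is the imaginary unit, and scalar functions act on vectors componentwise. A schedule is *geometric* if $\mu_k=\mu_0\gamma^k$ for some $\gamma\in(0,1]$. Auxiliary letters are local to each section.

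## 2. The SBAL iteration and some preliminary results

For $\mu\ge0$, put
$$z_\mu(t)=\tfrac12\big(\sqrt{t^2+4\mu}+t\big),\qquad \varphi_\mu(t)=\tfrac12\big(\sqrt{t^2+4\mu}-t\big).$$
The SBAL function with penalty parameter $\rho$ has $y$-gradient $Az_{\rho\mu}(\rho x+A^Ty-c)-\rho b$, and its $y$-Hessian is at most $AA^T$ [8, Lemma 2.1]. When $\rho$ is constant, replacing $(x,b,\mu)$ by $(\rho x,\rho b,\rho\mu)$ gives $\rho=1$. The steps of [8] then read as follows.

**Algorithm 2.1.** Given $(y_0,x_0)$, an integer $q\ge1$ and a schedule $\{\mu_k\}$, repeat for $k=0,1,\dots$:

- **Step 1.** Starting from $y_k$, obtain $y_{k+1}$ by $q$ repetitions of the MM step
$$y\leftarrow y-(AA^T)^{-1}\big(Az_{\mu_k}(x_k+A^Ty-c)-b\big).$$
- **Step 2.** Set $x_{k+1}=z_{\mu_k}(x_k+A^Ty_{k+1}-c)$.

Thus $N$ iterations cost $qN$ solves. In [8], Step 1 is ended by a residual test. Remark 4.5 transfers the lower bounds to that version.

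**Definition 2.2.** For $\chi,\theta\ge1$, the class $\mathcal P(\chi,\theta)$ consists of the programs, with starting points, that have an optimal pair $(y^*,x^*)$ with slack $s^*=c-A^Ty^*$ such that:

1. the set $\mathcal I=\{i:x_i^*>0\}$ indexes a basis $B=A_{\mathcal I}$, and $\|B^{-1}A\|\le\chi$;
2. $x_i^*+s_i^*\ge1$ for all $i$, and $\|x^*+s^*\|\le\theta$;
3. $\|U_0\|\le\theta$, where $U_k=(A^T(y_k-y^*),\,x_k-x^*)$ denotes the error.

This is a quantitative form of Assumption 5.3 of [8], with the complementarity margin scaled to be at least 1.

**Lemma 2.3.** *The following statements hold.*

1. *$z_\mu(t)=t+\varphi_\mu(t)=\varphi_\mu(-t)$, and $\varphi_\mu(\sqrt q\,t)=\sqrt q\,\varphi_{\mu/q}(t)$.*
2. *For $t>0$, both $\psi=\varphi_\mu$ and $\psi=q\varphi_{\mu/q}$ satisfy*
$$0\le\psi(t)\le\frac\mu t,\qquad \frac{\mu}{t^2+4\mu}\le-\psi'(t)\le\frac\mu{t^2}.$$
3. *If $\mu>0$, then $\min\{z_\mu'(t),1-z_\mu'(t)\}\ge\mu/(t^2+4\mu)$. If also $|t|\ge1/2$, then $|z_\mu'(t+r)-z_\mu'(t)|\le4|r|$ for all real $r$.*

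*Proof.* Part 1 follows by substitution. We have $z_\mu\varphi_\mu=\mu$ and
$$z_\mu'=\frac{z_\mu}{\sqrt{t^2+4\mu}},\qquad 1-z_\mu'=-\varphi_\mu'=\frac{\varphi_\mu}{\sqrt{t^2+4\mu}}.$$
Part 2 follows because $t\le z_\mu(t)\le\sqrt{t^2+4\mu}$ for $t>0$. The two displayed quantities lie in $[0,1]$ and have product $\mu/(t^2+4\mu)$, which gives the first claim of part 3. The second claim is trivial if $|r|\ge1/4$. Otherwise it follows from $0\le z_\mu''(\zeta)\le1/(2|\zeta|)$. ∎

We also use two classical facts.

**(F1)** (Poisson inequality [5, Chapter II].) If $G\not\equiv0$ is entire and bounded in the upper half-plane, then
$$\ln|G(\mathrm i)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|G(\nu)|}{1+\nu^2}\,d\nu.$$

**(F2)** (Chebyshev interpolation [12, Chapter 1].) Let $\mathcal N$ be the set of zeros of the Chebyshev polynomial of degree $d$, transferred to $[1,2]$. For $f\in C^d[1,2]$,
$$\max_{[1,2]}|f|\le(1+\ln d)\max_{\mathcal N}|f|+\frac{2}{4^d\,d!}\max_{[1,2]}|f^{(d)}|.$$
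For complex-valued $f$, apply the real statement to the real parts of unimodular multiples of $f$.

## 3. Our family of linear programs

**Example 3.1.** Let $0<\sigma<1$, $1\le\lambda\le2$ and $0<\eta\le1/100$. Put $\tau=\sqrt{1-\sigma^2}$ and $a=100/\sqrt\lambda$. The program $\mathrm{LP}(\sigma,\lambda,\eta)$ has data
$$A=\frac1{\sqrt2}\begin{pmatrix}1&1&0&0\\ \sigma&-\sigma&\tau&-\tau\end{pmatrix},\qquad b=\sqrt2\begin{pmatrix}a\\ \sigma\eta\end{pmatrix},\qquad c=\sqrt q\,(0,0,a,a)^T,$$
and starting point $y_0=0$, $x_0=(a,a,0,0)^T$.

Its solution is $y^*=0$, $x^*=(a+\eta,a-\eta,0,0)^T$, $s^*=c$. Since $AA^T=I$ and $BB^T=\operatorname{diag}(1,\sigma^2)$, it belongs to $\mathcal P(1/\sigma,201\sqrt q)$.

Put $\omega=\sigma\sqrt q$, and introduce coordinates by
$$y=\sqrt2\,(g,\sqrt q\,v)^T,\qquad x=\big(a+p+u,\ a+p-u,\ \sqrt q(r+t),\ \sqrt q(r-t)\big)^T.$$
At the current point, define $\phi_1,\phi_2,\beta_1,\beta_2$ by
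$$\begin{aligned}\varphi_\mu\big(a+p+g\pm(u+\omega v)\big)&=\phi_1\mp\beta_1(u+\omega v),\\ q\varphi_{\mu/q}\big(a-r\mp(t+\tau v)\big)&=\phi_2\pm\beta_2(t+\tau v).\end{aligned}\tag{3.1}$$
Each $\phi_i$ is an average of two function values. Each $-\beta_i$ is a divided difference, taken to be the derivative if the two arguments coincide. By Lemma 2.3(1), an MM step is
$$g^+=-p-\phi_1,\qquad v^+=v-\frac1q\Big\{\omega\big[(1-\beta_1)(u+\omega v)-\eta\big]+\tau\beta_2(t+\tau v)\Big\},\tag{3.2}$$
and a multiplier update is
$$p^+=p+g+\phi_1,\quad u^+=(1-\beta_1)(u+\omega v),\quad r^+=\frac{\phi_2}q,\quad t^+=\frac{\beta_2}q(t+\tau v).\tag{3.3}$$

The slow variables are $u$ and $v$. Write $Z_k=u_k-\mathrm iv_k$, so that
$$\|U_k\|\ge|Z_k-\eta|.\tag{3.4}$$
Put $\alpha_k=\mu_k/a^2\le2\cdot10^{-4}$ and $\alpha_{-1}=\alpha_{-2}=\alpha_0$. We compare $Z_k$ with the damped rotation
$$\hat Z_0=0,\qquad \hat Z_{k+1}=\Phi_k(\hat Z_k),\qquad \Phi_k(Z)=e^{-\alpha_k}\big(\eta+e^{\mathrm i\omega}(Z-\eta)\big).$$
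For a given horizon $N$, sum the schedule backwards:
$$M_i=10^{-4}\sum_{k=N-i}^{N-1}\mu_k\quad(0\le i\le N),\qquad M_i=\infty\quad(i>N).$$
Define
$$E(\omega,\lambda)=\sum_{i=0}^N\big(e^{-\lambda M_i}-e^{-\lambda M_{i+1}}\big)e^{\mathrm i\omega i}.\tag{3.5}$$
The coefficients in (3.5) are nonnegative and sum to 1.

**Lemma 3.2.** *We have $\eta-\hat Z_N=\eta E(\omega,\lambda)$. Moreover, for all $k\ge0$,*
$$|\hat Z_k|\le2\eta,\qquad \alpha_{k-1}|\hat Z_k|\le\omega\eta,\qquad \alpha_{k-2}|\hat Z_k|\le2\omega\eta.$$

*Proof.* The numbers $E_k=1-\hat Z_k/\eta$ satisfy $E_0=1$ and $E_{k+1}=1-e^{-\alpha_k}+e^{-\alpha_k}e^{\mathrm i\omega}E_k$. Unrolling this recursion gives (3.5). It also gives $|E_k|\le1$, and hence the first bound.

Next, $|\hat Z_{k+1}|\le e^{-\alpha_k}(|\hat Z_k|+\omega\eta)$. Since $\alpha_k\le\alpha_{k-1}$, induction gives
$$\alpha_k|\hat Z_{k+1}|\le e^{-\alpha_k}(1+\alpha_k)\omega\eta\le\omega\eta.$$
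The third bound follows from the second and $|\hat Z_k|\le|\hat Z_{k-1}|+\omega\eta$. ∎

The next result shows that the model is accurate for every schedule, including those with abrupt drops.

**Lemma 3.3.** *If $\omega\le\eta/400$ and $10N\omega^2\le\eta$, then $|Z_N-\hat Z_N|\le2\eta^2$.*

*Proof.* Put $\delta_k=\eta^2+10k\omega^2\eta$, so that $\delta_k\le2\eta^2$ for $k\le N$. We prove by induction that
$$|p_k|,|r_k|\le2a\alpha_{k-1},\quad |g_k|\le4a\alpha_{k-2},\quad |Z_k-\hat Z_k|\le\delta_k,\quad |t_k|\le\delta_k/20.\tag{3.6}$$
All the left sides vanish at $k=0$. Assume (3.6) for some $k<N$, and write $\alpha=\alpha_k$ and $\bar\alpha=\alpha_{k-2}$. Then $|Z_k|\le2.02\eta$ and $|t_k|\le0.001\eta$. The variables $p,u,r,t$ are constant during Step 1, and we omit their index $k$.

Suppose that the current $(g,v)$ satisfies
$$|p+g|\le6a\bar\alpha,\qquad |v|\le2.5\eta,\tag{3.7}$$
as it does at the start of Step 1. Since $a\ge70$, the four arguments in (3.1) have the form $a(1+\zeta)$ with $|\zeta|\le6\bar\alpha+\eta/20<0.002$. Lemma 2.3(2) and the mean value theorem give
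$$0\le\phi_i\le2a\alpha,\qquad |\beta_i-\alpha|\le\kappa\alpha,\qquad \kappa:=17\bar\alpha+\eta/9<0.005.\tag{3.8}$$
The expression in braces in (3.2) therefore has modulus at most
$$4\omega\eta+1.01\alpha(|t|+|v|)\le0.001\eta.$$
So each MM step changes $v$ by at most $0.001\eta/q$, and it gives $|p+g^+|=\phi_1\le2a\alpha$. Hence (3.7) and (3.8) hold throughout Steps 1 and 2. By (3.2) and (3.3), $p_{k+1}$ is a difference of two values of $\phi_1$. The bounds on $p_{k+1}$, $r_{k+1}$ and $g_{k+1}$ in (3.6) follow.

Let $D$ be the largest value of $|v-v_k|$ in Step 1. Then $D\le4\omega\eta+1.01\alpha(|t|+|Z_k|+D)$, so
$$D\le5\omega\eta+2\alpha(|Z_k|+|t|)\le5(\omega+\alpha)\eta.\tag{3.9}$$
The expression in braces differs from $\omega(u-\eta)+\alpha v_k$ by
$$(\beta_2-\alpha)v_k+\beta_2(v-v_k)+\tau\beta_2t-\omega\beta_1u+\big(\omega^2(1-\beta_1)-\sigma^2\beta_2\big)v.$$
Averaging over the $q$ steps, and then using (3.3), we obtain
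$$\begin{aligned}|v_{k+1}-(1-\alpha)v_k+\omega(u-\eta)|&\le\kappa\alpha|v_k|+1.01\alpha(D+|t|)+3\omega\alpha\eta+3\omega^2\eta,\\ |u_{k+1}-(1-\alpha)u-\omega v_k|&\le\kappa\alpha|u|+\omega D+3\omega\alpha\eta.\end{aligned}$$
Put $Z^\circ=(1-\alpha)Z_k+\mathrm i\omega(Z_k-\eta)$. With (3.9), these two bounds yield
$$|Z_{k+1}-Z^\circ|\le(\kappa+2.02\alpha)\alpha|Z_k|+2\alpha|t|+17\omega\alpha\eta+8\omega^2\eta.$$
Expanding the exponentials gives $|\Phi_k(Z_k)-Z^\circ|\le\frac12\alpha^2|Z_k|+4\omega\alpha\eta+2\omega^2\eta$. Thus
$$|Z_{k+1}-\Phi_k(Z_k)|\le\alpha\Big[(20\bar\alpha+\eta/9)|Z_k|+2|t|+21\omega\eta\Big]+10\omega^2\eta.$$
By Lemma 3.2, $20\bar\alpha|Z_k|\le40\omega\eta+0.004\delta_k$. The bracket is therefore at most
$$61\omega\eta+0.23\eta^2+0.104\delta_k\le\delta_k/2.$$
Since $\Phi_k$ has Lipschitz constant $e^{-\alpha}$,
$$|Z_{k+1}-\hat Z_{k+1}|\le(e^{-\alpha}+\alpha/2)\delta_k+10\omega^2\eta\le\delta_{k+1}.$$
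Finally, (3.3) and Lemma 3.2 give
$$|t_{k+1}|\le1.01\alpha(|t|+|Z_{k+1}|)\le1.01(\omega\eta+2\alpha\delta_{k+1})\le\delta_{k+1}/20.$$
This completes the induction. ∎

## 4. Lower bounds

We first study the function (3.5) on its own. In the next two lemmas, $K\ge1$, $\ell\ge132$ and $h=\lceil K\ell/10\rceil$. We assume that
$$|E(\nu/K,\,r/j)|\le e^{-2\ell}\tag{4.1}$$
for all $\nu\in[1,2]$ and all integers $j,r$ with $1\le j\le\ell/11$ and $j\le r<2j$.

The key lemma says that the backward sums $M_i$ must then grow slowly, at each of many scales.

**Lemma 4.1.** *Assume (4.1). For integers $1\le j\le\ell/11$ and $k\ge0$,*
$$M_k\le\frac j4e^{-\ell/j}\quad\Longrightarrow\quad M_{k+h}\le2j\,e^{-\ell/(11j)}.$$
*In particular, the left inequality implies $k+h\le N$.*

*Proof.* Consider the majority polynomial
$$F(\xi)=\sum_{r=j}^{2j-1}\binom{2j-1}{r}\xi^r(1-\xi)^{2j-1-r}=\sum_{r=j}^{2j-1}f_r\xi^r.$$
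It is the probability of at least $j$ successes in $2j-1$ independent trials with success probability $\xi$. Hence it increases from 0 to 1 on $[0,1]$, and
$$F(1-\xi)=1-F(\xi),\qquad \xi^j\le F(\xi)\le(4\xi)^j.$$
The lower bound considers only the first $j$ trials, and the upper bound is a union bound. Expanding the powers of $1-\xi$ gives $\sum_r|f_r|\le3^{2j-1}\le e^\ell$.

Put $\xi_i=1-e^{-M_i/j}$ and $w_i=F(\xi_{i+1})-F(\xi_i)$. The $w_i$ are nonnegative, vanish for $i>N$, and sum to 1. By the symmetry of $F$,
$$w_i=\sum_{r=j}^{2j-1}f_r\big(e^{-rM_i/j}-e^{-rM_{i+1}/j}\big).$$
Therefore (4.1) and complex conjugation give
$$\Big|\sum_iw_ie^{\mathrm i\nu i/K}\Big|\le e^{-\ell}\qquad(1\le|\nu|\le2).$$
The hypothesis on $M_k$ gives $\sum_{i<k}w_i=F(\xi_k)\le(4M_k/j)^j\le e^{-\ell}$.

Now consider the entire function
$$G(\nu)=\sum_{i\ge k}w_ie^{\mathrm i\nu(i-k)/K}.$$
Its modulus is at most 1 in the closed upper half-plane, and at most $2e^{-\ell}$ on $[-2,-1]\cup[1,2]$. These two intervals have Poisson weight $\frac2\pi(\arctan2-\arctan1)>\frac15$. By (F1), $G(\mathrm i)\le2e^{-\ell/5}$. On the other hand, since $w_i\ge0$,
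$$G(\mathrm i)\ge e^{-(h-1)/K}\sum_{i=k}^{k+h-1}w_i\ge e^{-\ell/10}\big(F(\xi_{k+h})-F(\xi_k)\big).$$
It follows that
$$\xi_{k+h}^{\,j}\le F(\xi_{k+h})\le3e^{-\ell/10}\le e^{-\ell/11}.$$
Thus $\xi_{k+h}\le e^{-\ell/(11j)}<1/2$, and $M_{k+h}=-j\ln(1-\xi_{k+h})\le2j\xi_{k+h}$. ∎

**Lemma 4.2.** *Under (4.1), $N\ge h\lfloor\log_{11}\ell\rfloor$. If the schedule is geometric, then also $N\ge h(\ell/297-2)$.*

*Proof.* We claim that
$$M_{rh}\le\frac{11^r}{4}e^{-\ell/11^r}\qquad\text{for integers }0\le r\le\log_{11}\ell.$$
This holds for $r=0$ because $M_0=0$. Lemma 4.1 with $j=11^r$ carries it from $r$ to $r+1$, since $2j\le11j/4$. All these sums are therefore finite, which proves the first bound.

For a geometric schedule,
$$M_i=M_1(1+\gamma^{-1}+\cdots+\gamma^{-(i-1)})\qquad(1\le i\le N).\tag{4.2}$$
Take $j=\lfloor\ell/11\rfloor$, so that $j\ge12$ and $\ell/j\le12$. Let $k$ be the largest index with $M_k\le je^{-12}/4$. Lemma 4.1 gives $k+h\le N$ and $M_{k+h}\le j$. By (4.2),
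$$j\ge M_{k+h}\ge\gamma^{-(h-1)}M_{k+1}>\gamma^{-(h-1)}je^{-12}/4.$$
Since $h\le2(h-1)$, we get $\gamma^{-h}\le(4e^{12})^2\le e^{27}$.

Lemma 4.1 with $j=1$ and $k=0$ gives $M_h\le2e^{-\ell/11}$. Let $r=\lceil N/h\rceil$. Splitting the sum (4.2) into blocks of length $h$, we find
$$3e^{-12}\le M_N\le M_h\sum_{i<r}\gamma^{-ih}\le2e^{-\ell/11+27r}.$$
Hence $r\ge\ell/297-1$, and $N\ge(r-1)h$ gives the second bound. ∎

We can now prove the main result.

**Theorem 4.3.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $q\ge1$, $0<\epsilon\le\epsilon_0$, $L=\ln(1/\epsilon)$ and $\chi\ge\sqrt q/\epsilon$. There is a family $\mathcal F\subset\mathcal P(\chi,201\sqrt q)$ of at most $3L^4$ programs, each with $m=2$, $n=4$ and $AA^T=I$, for which the following holds.*

*If Algorithm 2.1 with a schedule $1\ge\mu_0\ge\mu_1\ge\cdots\ge0$ gives $\|U_N\|\le\epsilon$ on every member of $\mathcal F$, then*
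$$qN\ge c_0\sqrt q\,\chi L\ln L.$$
*If that schedule is geometric, then $qN\ge c_0\sqrt q\,\chi L^2$.*

*Proof.* Put $K=\chi/\sqrt q\ge1/\epsilon$, $\eta=\sqrt\epsilon$ and $d=\lceil2L^2\rceil$. With $\mathcal N$ as in (F2), let
$$\mathcal F=\big\{\mathrm{LP}(\nu/\chi,\,r/j,\,\eta):\ \nu\in\mathcal N,\ j,r\in\mathbb Z,\ 1\le j\le L,\ j\le r<2j\big\}.$$
This family has at most $dL^2\le3L^4$ members.

We may assume $N\le KL^2$, since otherwise both conclusions hold. For small $\epsilon$, every member then satisfies
$$\omega=\nu/K\le2\epsilon\le\eta/400,\qquad 10N\omega^2\le40L^2\epsilon\le\eta.$$
By (3.4), $|Z_N-\eta|\le\epsilon$ on every member. Lemmas 3.2 and 3.3 now give
$$|E(\nu/K,r/j)|\le(\epsilon+2\eta^2)/\eta=3\sqrt\epsilon\qquad(\nu\in\mathcal N).$$
By (3.5), the $d$th derivative of $\nu\mapsto E(\nu/K,r/j)$ is bounded by $(N/K)^d\le L^{2d}$. Using (F2) and $d!\ge(d/e)^d$, we obtain, for small $\epsilon$ and all $\nu\in[1,2]$,
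$$|E(\nu/K,r/j)|\le3\sqrt\epsilon\,(1+\ln d)+2(e/8)^d\le\epsilon^{2/5}.$$
Thus (4.1) holds with $\ell=L/5$. Since $h\ge KL/50$ and $qK=\sqrt q\,\chi$, Lemma 4.2 proves both bounds. ∎

**Corollary 4.4.** *For $q,\epsilon,\chi$ as in Theorem 4.3, there is a single nondegenerate program with $AA^T=I$ and $n\le12L^4$, and a starting point, on which $\|U_N\|\le\epsilon$ implies the same bounds. This holds however the schedule is chosen, including as a function of the data and the iterates.*

*Proof.* Take the direct sum of the members of $\mathcal F$. Algorithm 2.1 acts on each block separately, with the same realized schedule. The total error is at least the error of each block. ∎

**Remark 4.5.** Algorithm 3.3 of [8] ends its inner loop when $\|Az-\rho b\|\le\mu_k$. Multiplying $(A,b)$ by a positive scalar multiplies this residual by the same scalar. It leaves $A^Ty_k$, $x_k$, $\|B^{-1}A\|$ and $\kappa_A$ unchanged. So, for a given positive schedule and horizon, a small enough scalar makes the test pass after every single MM step.

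On each member of $\mathcal F$ with $q=1$, the bounds (3.6) give $\|x_{k+1}-x_k\|\le1$ and $\|x_k\|_\infty\le101$ during the first $\chi L^2$ iterations. With the parameters $\rho_0=1$ and $\delta\ge101$ of [8], the penalty parameter is then never changed. The algorithm of [8] coincides with Algorithm 2.1 on these scaled programs, and Theorem 4.3 applies to it.

**Remark 4.6.** The obstruction also appears in the optimality residual. For $q=1$, the bounds (3.6) give
$$\min\{x,c-A^Ty\}=(-g-\sigma v,\ -g+\sigma v,\ r+t,\ r-t)^T.$$
Also $(Ax-b)_2=\sqrt2(\sigma(u-\eta)+\tau t)$. Hence
$$\|Ax_N-b\|+\|\min\{x_N,c-A^Ty_N\}\|\ge\sigma|Z_N-\eta|.$$
The proof of Theorem 4.3 used only $|Z_N-\eta|\le\epsilon$. Taking $\chi=1/\epsilon$, we see that a residual of $\epsilon^2$ on all of $\mathcal F$ requires $\Omega(1/\epsilon)$ solves, although $\kappa_A=1$ and the data are bounded.

## 5. Convergence rates and the complexity

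We now show that Theorem 4.3 is sharp. Throughout this section, $q=1$ and the program belongs to $\mathcal P(\chi,\theta)$. In particular, $\sqrt n\le\theta$. We construct one approximate trajectory that tends to the solution as fast as $\mu_k$ tends to zero, and then show that the actual trajectory approaches it.

Let $P=A^T(AA^T)^{-1}A$, let $\Pi$ be the coordinate projection onto $\mathcal I$, and put $d=x^*-s^*$. On $\mathcal V=\operatorname{range}(A^T)\times\mathbb R^n$, the iteration is $U_{k+1}=T_{\mu_k}(U_k)$, where $T_\mu(w,\xi)=(w',\xi')$ is given by
$$w'=w-P\big(z_\mu(d+w+\xi)-x^*\big),\qquad \xi'=z_\mu(d+w'+\xi)-x^*.$$
By Lemma 2.3(1), $z_\mu(d+r)-x^*=\Pi r+f_\mu(r)$, where
$$f_\mu(r)_i=\varphi_\mu\big(|d_i|+\operatorname{sign}(d_i)\,r_i\big).$$
Let $J$ be the linear map obtained from $T_\mu$ by dropping $f_\mu$, and write $T_\mu(U)=JU+G(U,\mu)$.

**Lemma 5.1.** *We have $\|(I-J)^{-1}\|\le3\chi$ on $\mathcal V$. The map $G$ extends analytically to complex $(U,\mu)$ with $\|U\|\le1/8$ and $|\mu|\le1/(32\theta)$, where it satisfies $\|G\|\le9\theta|\mu|$. On $\|U\|\le1/16$, it is $144\theta|\mu|$-Lipschitz in $U$.*

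*Proof.* If $w\in\operatorname{range}(A^T)$, then $w=(B^{-1}A)^Tw_{\mathcal I}$, so $\|w\|\le\chi\|\Pi w\|$. If $p=\Pi p$, then $p_{\mathcal I}=B^{-1}APp$, so $\|p\|\le\chi\|Pp\|$.

The equation $(I-J)(w,\xi)=(g_1,g_2)$ reads
$$P\Pi(w+\xi)=g_1,\qquad \xi=g_2+\Pi(w+\xi)-\Pi g_1.$$
The first equation gives $\|\Pi(w+\xi)\|\le\chi\|g_1\|$. The second gives $\Pi(w-g_1)=-\Pi g_2$. Hence
$$\|w\|\le\|g_1\|+\chi\|g_2\|,\qquad \|\xi\|\le(\chi+1)\|g_1\|+\|g_2\|,$$
which proves the first claim.

For $t>0$ we have $\varphi_\mu(t)=2\mu/\big(t(1+\sqrt{1+4\mu/t^2})\big)$. This formula is analytic for $|t|\ge1/2$ and $|\mu|\le1/32$, and is bounded there by $4|\mu|$. So $\|f_\mu(r)\|\le4\theta|\mu|$ when $\|r\|\le1/2$. On the stated domain, $\|w+\xi\|\le\sqrt2/8$ and
$$\|w'+\xi\|=\|(I-P\Pi)(w+\xi)-Pf_\mu(w+\xi)\|\le(2\sqrt2+1)/8<1/2.$$
Therefore
$$G=\big(-Pf_\mu(w+\xi),\ f_\mu(w'+\xi)-\Pi Pf_\mu(w+\xi)\big)$$
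is analytic there, with norm at most $4\sqrt5\,\theta|\mu|\le9\theta|\mu|$. Cauchy's estimate gives the Lipschitz bound. ∎

**Lemma 5.2.** *Let $\mu(t)$ be entire and positive on $\mathbb R$, and let $H\ge26\chi$. Suppose that $m_k=\max_{|t-k|\le H}|\mu(t)|$ satisfies $\chi\theta m_k\le1/2000$ for all integers $k\ge0$. Then there are $V_k\in\mathcal V$ with*
$$\|V_k\|\le54\chi\theta m_k,\qquad \|V_{k+1}-V_k\|\le120\chi\theta m_k/H,$$
$$\|T_{\mu(k)}(V_k)-V_{k+1}\|\le18\theta m_k\,2^{-H/(26\chi)}.$$

*Proof.* Starting from $V^0=0$, define functions of $t$ by
$$R^j(t)=T_{\mu(t)}(V^j(t))-V^j(t+1),\qquad W^j=(I-J)^{-1}R^j,\qquad V^{j+1}=V^j+W^j.$$
Substitution gives
$$R^{j+1}(t)=W^j(t)-W^j(t+1)+G(V^{j+1}(t),\mu(t))-G(V^j(t),\mu(t)).\tag{5.1}$$
Fix $k$, and let $\mathcal D_j$ be the disc $|t-k|\le H-13\chi j$. We claim that, for $j\le j_*=\lfloor H/(26\chi)\rfloor$, the function $R^j$ is analytic on $\mathcal D_j$ with $\|R^j\|\le9\theta m_k2^{-j}$.

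For $j=0$, this is Lemma 5.1. Suppose that it holds up to some $j<j_*$. Summing the bounds on $W^0,\dots,W^j$ shows that $V^j$ and $V^{j+1}$ are analytic on $\mathcal D_j$, with norms at most $54\chi\theta m_k<1/16$. For $t\in\mathcal D_{j+1}$, the segment $[t,t+1]$ is at distance at least $12\chi$ from the boundary of $\mathcal D_j$. Cauchy's estimate, (5.1) and Lemma 5.1 give
$$\|R^{j+1}(t)\|\le\Big(\frac1{12\chi}+144\theta m_k\Big)3\chi\sup_{\mathcal D_j}\|R^j\|\le\frac12\sup_{\mathcal D_j}\|R^j\|.$$
This proves the claim.

Set $V_k=V^{j_*}(k)$. The recursion does not depend on the center of the discs, and it is real at real arguments. The first and third bounds follow from the claim. The disc $\mathcal D_{j_*}$ has radius at least $H/2$, so Cauchy's estimate gives
$$\|V_{k+1}-V_k\|\le\frac{54\chi\theta m_k}{H/2-1}\le\frac{120\chi\theta m_k}H.\qquad∎$$

The next lemma gives contraction towards any slowly moving point near the solution. Its first step adapts the majorization argument of [8, Theorem 5.1].

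**Lemma 5.3.** *Let $0<\mu\le1$ and $U,V\in\mathcal V$. Suppose that $\|V\|\le1/16$, $\|U-V\|\le4\theta$ and $h:=\|T_\mu(V)-V\|\le1/4$. Then*
$$\|T_\mu(U)-T_\mu(V)\|\le\Big(1-\frac\mu{100\theta^2}+8h\Big)\|U-V\|.$$

*Proof.* Write $V=(\tilde w,\tilde\xi)$, $U-V=(w,\xi)$ and $\tilde d=d+\tilde w+\tilde\xi$. Define $\phi$ by $\phi(0)=0$ and $\nabla\phi(r)=z_\mu(\tilde d+r)-z_\mu(\tilde d)$. Then $\phi\ge0$ and $0\preceq\nabla^2\phi\preceq I$, so $\frac12\|\nabla\phi\|^2\le\phi$. On the ball $\|r\|\le4\sqrt2\,\theta$, Lemma 2.3(3) gives
$$\kappa I\preceq\nabla^2\phi(r)\preceq(1-\kappa)I,\qquad \kappa=\mu/(50\theta^2).$$

The first component of $T_\mu(U)-T_\mu(V)$ is $w'=w-Pg$, where $g=\nabla\phi(w+\xi)$. Put $r=w'+\xi$. Then
$$\begin{aligned}\tfrac12\|\nabla\phi(r)\|^2\le\phi(r)&\le\phi(w+\xi)-\tfrac12\|Pg\|^2\\ &\le\phi(\xi)+g^Tw-\tfrac\kappa2\|w\|^2-\tfrac12\|Pg\|^2\\ &\le\tfrac{1-\kappa}2\big(\|\xi\|^2+\|w\|^2\big)-\tfrac12\|w'\|^2.\end{aligned}$$
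Thus $\|(w',\nabla\phi(r))\|\le(1-\kappa/2)\|U-V\|$. In particular, $\|r\|\le2\|U-V\|$.

Let $p$ be the first component of $T_\mu(V)-V$. The second component of $T_\mu(U)-T_\mu(V)$ is $z_\mu(\tilde d+p+r)-z_\mu(\tilde d+p)$. Its $i$th entry differs from that of $\nabla\phi(r)$ by
$$p_i\int_0^1\big[z_\mu'(\tilde d_i+\zeta p_i+r_i)-z_\mu'(\tilde d_i+\zeta p_i)\big]\,d\zeta.$$
Since $|\tilde d_i+\zeta p_i|\ge1/2$, Lemma 2.3(3) bounds this by $4|p_i||r_i|$. The total difference is at most $4h\|r\|\le8h\|U-V\|$. ∎

**Theorem 5.4.** *There is an absolute constant $C_0$ with the following property. Let $\chi,\theta\ge1$, $0<\epsilon\le1/3$ and $L=\ln(1/\epsilon)$, and put*
$$\bar\mu=\frac{10^{-4}}{\chi\theta},\qquad H=C_0\,\theta^3\chi\ln\frac\theta\epsilon.$$
*On every member of $\mathcal P(\chi,\theta)$, Algorithm 2.1 with $q=1$ gives $\|U_k\|\le\epsilon$*

1. *for all $k\ge HL$, if $\mu_k=\bar\mu e^{-k/H}$;*
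2. *for all $k\ge H\ln(6L)$, if $\mu_k=\bar\mu\exp(-e^{k/H})$.*

*Proof.* Both formulas define entire functions of $k$. In case 1, $m_k=\bar\mu e^{1-k/H}$. In case 2, we have $\operatorname{Re}e^{t/H}\ge e^{k/H-1}\cos1$ for $|t-k|\le H$, so $m_k\le\bar\mu\exp(-e^{k/H}/6)$. In both cases,
$$m_k\le3\bar\mu e^{-k/H},\qquad \sum_{k\ge0}\chi\theta m_k/H\le4\cdot10^{-4}.$$

Take $V_k$ from Lemma 5.2, and put
$$\varepsilon_k=\|T_{\mu_k}(V_k)-V_{k+1}\|,\qquad h_k=\|T_{\mu_k}(V_k)-V_k\|,\qquad \Delta_k=\|U_k-V_k\|.$$
For large $C_0$, we have $18(H/\chi)2^{-H/(26\chi)}\le\epsilon$. Hence $\varepsilon_k\le\epsilon\chi\theta m_k/H$ and $h_k\le121\chi\theta m_k/H$. It follows that $\sum_k\varepsilon_k\le4\cdot10^{-4}\epsilon$ and $\sum_kh_k<0.05$.

We have $\Delta_0\le2\theta$. As long as $\Delta_k\le4\theta$, Lemma 5.3 gives
$$\Delta_{k+1}\le\exp\Big(-\frac{\mu_k}{100\theta^2}+8h_k\Big)\Delta_k+\varepsilon_k.$$
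Since $e^{0.4}<3/2$, induction shows that, for every $k$,
$$\Delta_k\le3\theta\exp\Big(-\frac1{100\theta^2}\sum_{i<k}\mu_i\Big)+\frac\epsilon{1000}\le4\theta.$$
For $k\ge H$, the sum is at least $H\bar\mu e^{-e}\ge H\bar\mu/16$. Thus $\Delta_k\le\epsilon/2$ if $C_0$ is large enough. In the ranges of $k$ stated in the theorem, we have both $k\ge H$ and $m_k\le3\bar\mu\epsilon$. So $\|V_k\|\le\epsilon/2$ as well, and $\|U_k\|\le\epsilon$. ∎

The second schedule is the superlinear rule $\mu_{k+1}/\bar\mu=(\mu_k/\bar\mu)^{e^{1/H}}$, whose exponent is only slightly above 1. Combining the two sections, we obtain the exact order of the complexity.

**Theorem 5.5.** *Fix $q=1$ and $\theta\ge201$. Let $0<\epsilon\le\epsilon_0$ and $\chi\ge1/\epsilon$. The least $N$ for which some schedule gives $\|U_N\|\le\epsilon$ on all of $\mathcal P(\chi,\theta)$ has the order shown in Table 1. The implied constants depend only on $\theta$.*

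**Table 1.** Complexity of Algorithm 2.1 under the assumptions of Theorem 5.5.

| Schedules allowed, with $\mu_0\le1$ | Number of solves | Attained by |
|---|---|---|
| Geometric | $\Theta\big(\chi\ln^2\frac1\epsilon\big)$ | $\bar\mu e^{-k/H}$ |
| All nonincreasing | $\Theta\big(\chi\ln\frac1\epsilon\,\ln\ln\frac1\epsilon\big)$ | $\bar\mu\exp(-e^{k/H})$ |

*Proof.* The lower bounds are Theorem 4.3, and the upper bounds are Theorem 5.4. ∎

## 6. Conclusion

We have determined how far barrier scheduling can improve the method of [8] in the setting of Theorem 5.5: a fixed penalty, one MM step per update, bounded nondegenerate programs, and $\chi\ge1/\epsilon$. The cost is governed by the optimal basis, and it is large even when $\kappa_A=1$. The best geometric schedule costs order $\chi\ln^2(1/\epsilon)$, and the best nonincreasing schedule costs order $\chi\ln(1/\epsilon)\ln\ln(1/\epsilon)$. The lower bounds persist for adaptively chosen nonincreasing schedules, and for any fixed number $q$ of MM steps when $\chi\ge\sqrt q/\epsilon$.

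The results are asymptotic, and we have not optimized the constants. The attaining schedules use $\chi$, $\theta$ and $\epsilon$ as inputs. Our lower bounds do not cover varying penalty parameters, freely varying inner step counts, or schedules that increase. The exact order when $\chi$ is much smaller than every power of $1/\epsilon$ also remains open.
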